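# When Does Knowing Your Age Help? The Oracle for Decentralized Age-of-Information Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-of-Information (AoI) measures how stale the data held by a monitor is. We study $M$ sources that share unreliable channels without a coordinator, and ask for the least total AoI that any decentralized policy can achieve. We show that when the best $M$ channels have comparable quality, a fixed schedule is exactly optimal. No use of acknowledgements, local ages or signalling through collisions improves on it. We also find the sharp limit of this guarantee. The critical spread of the best $M$ success probabilities is asymptotic to $2(1-q^2)\log(1/q)/\log M$, where $q$ is the failure probability of the $M$-th best channel. For equally spaced channels in this regime, the optimal policy alternates each source between the $k$-th best and the $k$-th worst of the best $M$ channels. This disproves the round-robin conjecture of Prasad, Jain and Moharir for every $M\ge3$. Finally, this optimum can be learned without communication, with regret $O(\log T)$.

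## I. Introduction

The Age-of-Information of a source [2] counts the slots since its last update reached the monitor. Prasad, Jain and Moharir [1] posed the problem of minimizing total AoI when $M$ sources choose among $N\ge M$ channels of unknown quality and cannot talk to each other. They measure regret against a round-robin oracle, which they conjecture to be optimal for all $M$. In their simulations, policies that consult the current age usually do better than policies that ignore it.

Both points lead to one question: what is the best that decentralized sources can do, even when they know the channel statistics? A central scheduler would give the best channel to the oldest source. A decentralized source knows only its own age. Still, it can move to a better channel when it is old, give way when it is young, or collide on purpose to send a signal. This is a team problem with unbounded state and no common observation. We determine when all of these devices are useless, and solve the problem for closely and equally spaced channels.

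### A. Our Contribution

*A sharp threshold for the value of feedback:* Below an explicit threshold on $M$, no decentralized policy beats the best fixed schedule. Above it, an AoI-aware policy can. We find the exact leading constant of the threshold, and the exponential rate of the largest possible gain (Theorem 1). A non-asymptotic criterion covers two of the three instances in [1, Fig. 2] (Theorem 2).

*The oracle:* For closely and equally spaced channels, a period-two *mirror* schedule is optimal. Every round-robin order is strictly worse when $M\ge3$ (Theorem 3).

*Regret against the true optimum:* A policy with no communication learns this oracle with regret $O(\log T)$ (Theorem 4). The guarantee in [1] is $O(\log^2T)$ against round-robin.

### B. Related Work

Logarithmic AoI regret is known for one source [3]. The multi-source results in [4], [5] assume a central scheduler. With symmetric links, serving the oldest source is optimal for such a scheduler [6], and round-robin is the best blind schedule [7]. We know of no earlier resolution of the conjecture in [1], or of a bound that is tight over all decentralized policies in its model.

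The closest result in spirit is due to Rosberg [8]. He showed that an open-loop policy maximizes throughput for two stations sharing one channel. In the other direction, collisions can carry useful messages in multi-player bandits [9], and age thresholds help in random access [10]. Our AoI-aware policy borrows the threshold idea from that work. Lemma 2 is a form of the cut-and-paste argument from communication complexity [11]. Theorems 3 and 4 use standard potential-function and confidence-interval methods.

## II. Setting

### A. Our System

There are $M\ge2$ sources and $N\ge M$ channels, with success probabilities $1>\mu_1\ge\dots\ge\mu_N$ and $\mu_M>0$. Channels $1,\dots,M$ are the *top* channels, and the rest are *spare*. We set $\mu_{M+1}=0$ if $N=M$, and write
$$p=\mu_M,\qquad q=1-p,\qquad \Delta=\mu_1-\mu_M .$$

Let $U_{m,t}$ and $Z_{m,t}$ be independent and uniform on $[0,1]$. In each slot $t\ge1$, every source selects a channel. Among the sources that select channel $n$, the one with the largest $Z_{m,t}$ *acquires* it. That source *delivers* if $U_{m,t}\le\mu_n$. This is the collision model of [1]. A source is *alone* if nobody else selects its channel.

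**Definition 1 (Decentralized Policy).** Each source selects its channel as a function of its own past observations and of a random seed, which may be shared. A source that is alone observes only this fact and whether it delivered. Sources that select the same channel observe the outcome and may exchange their entire histories. The policy may depend on $\boldsymbol\mu$.

The exchange of histories only strengthens our lower bounds. The policies that we construct use just the feedback available in [1].

**Definition 2 (Schedule).** A schedule is a deterministic sequence of one-to-one assignments of the sources to the top channels. We write $\pi_m(t)$ for the channel of source $m$ in slot $t$. A *round-robin* schedule moves every source through all top channels in one fixed cyclic order.

### B. Metric: Long-Run Age-of-Information

Let $a_m(1)=1$. Let $a_m(t+1)=1$ if source $m$ delivers in slot $t$, and $a_m(t+1)=a_m(t)+1$ otherwise. For a policy $\mathcal P$, put
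$$A_{\mathcal P}(T)=\sum_{t=1}^T\sum_{m=1}^M\mathbb E\,a_m(t),\qquad J(\mathcal P)=\limsup_{T\to\infty}\frac{A_{\mathcal P}(T)}T .$$
Let $J^*$ be the infimum of $J$ over decentralized policies, and $J^{\rm s}$ the infimum over schedules. The difference $J^{\rm s}-J^*\ge0$ is the *value of feedback*.

**Definition 3 (AoI Regret).** The regret of $\mathcal P$ is $A_{\mathcal P}(T)-\inf_{\mathcal P'}A_{\mathcal P'}(T)$, where $\mathcal P'$ ranges over all decentralized policies.

## III. Analytical Results

### A. The Value of Feedback

For $0<\Delta\le\Gamma$, let $\mathcal K(M,p,\Delta,\Gamma)$ be the set of instances with $M$ sources, any number of channels, and
$$\mu_M=p,\qquad \mu_1=p+\Delta,\qquad \mu_{M+1}\le\mu_1-\Gamma .$$
Taking $\Gamma=\Delta$ places no restriction on the spare channels.

**Theorem 1 (Sharp Threshold).** *Fix $p,\epsilon\in(0,1)$. There is $\delta>0$ such that the following holds whenever $0<\Delta\le\Gamma\le\delta$. Put*
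$$H=2(1-q^2)\log(1/q)\,\frac{\Gamma}{\Delta^2}.$$

*(a) If $M\le e^{(1-\epsilon)H}$, then every instance in $\mathcal K(M,p,\Delta,\Gamma)$ has $J^*=J^{\rm s}$. Moreover, every decentralized policy satisfies*
$$A_{\mathcal P}(T)\ge TJ^{\rm s}-3M/p^3\quad\text{for all }T. \tag{1}$$

*(b) For every $M$, every instance in $\mathcal K(M,p,\Delta,\Gamma)$ has $J^{\rm s}-J^*\le Me^{-(1-\epsilon)H}$.*

*(c) If $M\ge e^{(1+\epsilon)H}$, then some instance in $\mathcal K(M,p,\Delta,\Gamma)$ has $J^{\rm s}-J^*\ge Me^{-(1+\epsilon)H}$.*

Take $\Gamma=\Delta$ and let $M\to\infty$. The spread up to which feedback is useless on every instance with $\mu_M=p$ is then
$$(1+o(1))\,\frac{2(1-q^2)\log(1/q)}{\log M}.$$

The intuition for the constant is as follows. Reserving the best channel for very old sources costs about $\Gamma/p^2$ per slot. The oldest sources have age $K\approx\log M/\log(1/q)$. If they occupy the reserved channel a fraction $\lambda$ of the time, they gain $K\lambda\Delta/p$ and lose $K\lambda^2(1-q^2)/2$ to collisions. Optimizing $\lambda$ gives the threshold. Parts (a) and (b) show that no other scheme improves on it.

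The next result can be checked on a given instance.

**Theorem 2 (Explicit Criterion).** *Let*
$$\alpha=\frac12-\frac{\Delta}{p\mu_1}-\frac{\Delta}{p^3},\qquad D=\Delta\Big(\frac{Mq}{p^2}-\frac1{\mu_1^2}\Big).$$
*If $\alpha\ge0$ and $D\le\min\{\alpha,(\mu_M-\mu_{M+1})/\mu_1\}$, then $J^*=J^{\rm s}$ and (1) holds.*

### B. Oracle Policy

For a top channel $n$, write
$$\bar n=M+1-n,\qquad q_n=1-\mu_n,\qquad x_n=\frac{1+q_{\bar n}}{1-q_nq_{\bar n}} .$$

**Definition 4 (Mirror Schedule).** Source $m$ uses channel $m$ in odd slots and channel $\bar m$ in even slots.

**Theorem 3 (Optimality of the Mirror Schedule).** *Suppose that*
$$x_n-x_{n+1}>q\,(x_{\bar n-1}-x_{\bar n})>0\qquad(1\le n<M). \tag{2}$$
*Then $J^{\rm s}=\sum_nx_n$, and the mirror schedule attains this value. If $M\ge3$, every round-robin schedule has $J>J^{\rm s}$. Condition (2) holds whenever $\mu_1>\dots>\mu_M$ are equally spaced and $\Delta\le p^2/2$.*

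Hence Conjecture 1 of [1] is false for every $M\ge3$. The comparison with periodic policies in [1, Theorem 3] averages over a random labelling of the channels, whereas the mirror schedule uses their ranking. When Theorem 1(a) or Theorem 2 also applies, the mirror schedule is optimal among all decentralized policies.

### C. Learning the Oracle

**Theorem 4 (Performance of Mirror-Learn).** *Suppose that $\mu_1>\dots>\mu_M>\mu_{M+1}$ and $\mu_N>0$. Algorithm 2, which does not know $\boldsymbol\mu$, has $A(T)\le T\sum_nx_n+O(\log T)$. In particular, its AoI regret is $O(\log T)$ whenever (1) and (2) hold.*

Under (2) with $M\ge3$, the regret of this policy against the round-robin oracle of [1] is therefore $-\Theta(T)$.

## IV. Our Policies

### A. An AoI-Aware Policy

The following policy proves Theorem 1(c). It is run by a group of sources. Each has a private *home* channel, and the group shares one *express* channel.

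**Algorithm 1 (Express, with threshold $K$).** In slot $t$, source $m$ acts as follows.

1. If $a_m(t)=K$, it selects the express channel.
2. If it acquired the express channel in slot $t-1$ and did not deliver, it selects that channel again.
3. Otherwise, it selects its home channel.

### B. An AoI-Agnostic Learning Policy

Epoch $j\ge0$ consists of the slots $2^j\le t<2^{j+1}$. For each channel $n$, a source keeps the number $T_n$ and the mean $\hat\mu_n$ of the outcomes that it has recorded. In epoch $j$ it uses the intervals $\hat\mu_n\pm\sqrt{(j+1)/T_n}$, taken to be the whole line if $T_n=0$.

A list of distinct channels $i_1,\dots,i_M$ is *certified* if, for each $k$, the interval of $i_k$ lies strictly above the intervals of all channels outside $\{i_1,\dots,i_k\}$.

**Algorithm 2 (Mirror-Learn).** In slot $t$, source $m$ acts as follows.

1. If it has a certified list, it selects $i_m$ for odd $t$ and $i_{\bar m}$ for even $t$. It records nothing.
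2. Otherwise, it selects a channel with the smallest $T_n$. It records the outcome if it acquires the channel.

## V. Numerical Examples

The three instances in [1, Fig. 2] have $\mu_n=0.85-0.05n$. The entries below come from closed-form expressions.

| $(M,N)$ | $\alpha$ | $D$ | Mirror | Best round-robin |
|---|---|---|---|---|
| $(2,4)$ | $0.2981$ | $-0.0337$ | $2.5789$ | $2.5789$ |
| $(3,5)$ | $0.0299$ | $0.0274$ | $3.9929$ | $3.9949$ |
| $(4,7)$ | $-0.3347$ | $0.2627$ | $5.4987$ | $5.5011$ |

Theorem 3 applies to all three instances, although the margin over round-robin is small. Since $(\mu_M-\mu_{M+1})/\mu_1=0.0625$, Theorem 2 applies to the first two. On those instances, no AoI-aware policy has a lower long-run AoI than the mirror schedule. Our criterion does not decide the third.

Feedback does help a central scheduler on the first instance. Suppose that it gives channel 1 to the older source. In steady state, the two ages dominate independent geometric variables with parameter $0.8$, so their maximum has mean at least $35/24$. Its cost is therefore at most $(2-0.05\cdot35/24)/0.75<2.5695$.

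## VI. Proofs

### A. A Lower Bound for All Policies

We compare what a source does with what it would have done had its recent updates failed. A difference between the two requires a collision or an idle channel, and we charge any gain to these events.

Fix a *baseline* $p_0>0$ with $\mu_{M+1}\le p_0\le\mu_M$. Put
$$q_0=1-p_0,\qquad b_n=(\mu_n-p_0)_+,\qquad B=b_1 .$$
Fix a policy and a horizon $T$. Alter the policy so that source $m$ always selects channel $m$ after slot $T$. This does not change the ages up to slot $T+1$.

Let $\mathcal F_s$ be generated by the seed and the variables $U,Z$ of the slots before $s$. The selections in slot $s$ are $\mathcal F_s$-measurable. Write $\mathbb P_s$ and $\mathbb E_s$ for conditioning on $\mathcal F_s$.

For $t\ge s$, the *plan* $c_m(s,t)$ is the channel that source $m$ selects in slot $t$ if it is alone and fails in each of the slots $s,\dots,t-1$. The plan is $\mathcal F_s$-measurable. Define
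$$L_m(s)=\min\{t\ge s:U_{m,t}\le p_0+b_{c_m(s,t)}\},\qquad G_m(s,t)=\{L_m(s)\ge t\},$$
$$w_m(s,t)=\mathbb P_s(G_m(s,t))=\prod_{u=s}^{t-1}(q_0-b_{c_m(s,u)})\le q_0^{t-s}.$$
Given $\mathcal F_s$, the variables $L_1(s),\dots,L_M(s)$ are independent.

Let $\tau_m(s)$ be the first slot $t\ge s$ in which $m$ is not alone, or $\infty$ if there is none. We drop the arguments $s,t$ when they are clear. Since $p_0+b_n\ge\mu_n$, induction on $t$ gives:
$$\text{on }G_m(s,t)\cap\{\tau_m\ge t\},\ \ m\text{ fails in slots }s,\dots,t-1\text{ and selects }c_m(s,t)\text{ in slot }t. \tag{3}$$

Finally, put
$$\mathcal C=\sum_m\sum_{s\le T}\mathbb P\big(\tau_m(s)\le L_m(s)\big),$$
$$e_m(s,t)=\mathbb P_s(G_m,\ \tau_m\le t)+w_m\,\mathbb P_s(\tau_m<t).$$
If $m$ is not alone in slot $s$, then $\tau_m(s)=s\le L_m(s)$. So $\mathcal C$ is at least the expected number of such pairs $(m,s)$.

**Lemma 1 (Collision Budget).** $\ \mathbb E\sum_m\sum_{s\le t}e_m(s,t)\le\mathcal C/p_0^2$.

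*Proof.* The event $\{\tau_m=u\le L_m\}$ lies in $\mathcal F_u$. Given this event, $L_m\ge t$ has probability at most $q_0^{t-u}$. So the first terms of the $e_m$ total at most $\mathcal C/p_0$.

If $\tau_m(s)<t$, then $m$ is not alone in some slot $u$ with $s\le u<t$. For fixed $u$, we have $\sum_{s\le u<t}q_0^{t-s}\le q_0/p_0^2$. So the second terms total at most $\mathcal Cq_0/p_0^2$. Adding the two bounds proves the lemma. ∎

**Lemma 2 (Removal of a Source).** *For $s\le t$ and $m\ne m'$,*
$$w_m\,\mathbb P_s\big(\text{a source other than }m\text{ selects }c_m(s,t)\text{ in slot }t\big)\le e_m, \tag{4}$$
$$\mathbb P_s(G_m,\ G_{m'},\ \tau_{m'}<t\le\tau_m)\le w_me_{m'}+w_{m'}e_m. \tag{5}$$

*Proof.* Consider a second run in which $m$ is deleted from slot $s$ onward, and the other sources keep their rules and random variables. Given $\mathcal F_s$, this run and $G_{m'}$ are jointly independent of $G_m$. On $\{\tau_m\ge t\}$, no source has met $m$ in slots $s,\dots,t-1$. So on this event the other sources make the same selections in both runs, up to and including slot $t$.

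Let $X$ be the event in (4), and $X^\circ$ the same event in the second run. Then $X\subseteq X^\circ\cup\{\tau_m<t\}$. By (3), $G_m\cap X^\circ\subseteq\{\tau_m\le t\}$. Hence
$$w_m\mathbb P_s(X)\le\mathbb P_s(G_m\cap X^\circ)+w_m\mathbb P_s(\tau_m<t)\le e_m .$$

For (5), let $Y^\circ$ be the event that, in the second run, $m'$ shares a channel in one of the slots $s,\dots,t-1$. Then
$$\{\tau_{m'}<t\le\tau_m\}\subseteq Y^\circ\subseteq\{\min(\tau_m,\tau_{m'})<t\}.$$
So the left side of (5) is at most
$$w_m\mathbb P_s(G_{m'},Y^\circ)\le w_m\big[\mathbb P_s(G_{m'},\tau_{m'}<t)+\mathbb P_s(G_{m'},\tau_m<t\le\tau_{m'})\big].$$
The same argument with $m'$ deleted bounds the last probability by $w_{m'}[\mathbb P_s(\tau_m<t)+\mathbb P_s(\tau_{m'}<t)]$. Collecting terms gives (5). ∎

Let $I_n(t)$ indicate that channel $n$ is *idle* in slot $t$, meaning that nobody selects it. Let $\beta_m(t)=b_n$ if $m$ acquires channel $n$ in slot $t$, and $\beta_m(t)=0$ if it acquires nothing. Let $\mathcal S$ be the expected number of pairs $(m,t)$ in which $m$ is alone on a spare channel. Writing $c=c_m(s,t)$, define
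$$\mathcal I=\mathbb E\sum_{t\le T}\sum_{n\le M}b_nI_n(t),\qquad 
\mathcal G=\mathbb E\sum_m\sum_{s<t\le T}w_m(s,t)\,I_c(t)\,\big(b_c-\beta_m(t)\big)_+ ,$$
$$\Sigma=\Big(\frac12-\frac B{p_0\mu_1}-\frac B{p_0^3}\Big)\mathcal C+\frac{p_0-\mu_{M+1}}{\mu_1}\,\mathcal S+\frac{\mathcal I}{\mu_1^2}-\frac{\mathcal G}{p_0}.$$

**Lemma 3 (Comparison with a Schedule).** *Let $\xi\ge0$. If a policy has $\Sigma\ge-T\xi$ for every $T$, then it has $A(T)\ge T(J^{\rm s}-\xi)-3M/p^3$ for every $T$.*

*Proof.* Let $R_m(s)$ be the number of slots from $s$ up to and including the next delivery of $m$. Put $\Phi_m(s)=\sum_{t\ge s}w_m(s,t)=\mathbb E_s[L_m-s+1]$. Unlabelled sums run over all $m$ and all $s\le T$.

*Step 1: from ages to plans.* We always have $\mathbb E_uR_m(u)\ge1/\mu_1$. If $m$ is not alone in slot $u$, it delivers there with probability at most $\mu_1/2$, and so $\mathbb E_uR_m(u)\ge1/\mu_1+1/2$.

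Consider the difference $R_m(s)-(L_m-s+1)$. By (3), it is nonnegative on $\{\tau_m>L_m\}$. On $\{\tau_m=u\le L_m\}$ it equals $R_m(u)-(L_m-u+1)$. Its mean given $\mathcal F_u$ is then at least
$$\frac12+\frac1{\mu_1}-\frac1{p_0}=\frac12-\frac{B}{p_0\mu_1}.$$
Also, suppose that $m$ is alone on a spare channel $n$ in slot $s$ and $\mu_n<U_{m,s}\le p_0$. Then $L_m=s<\tau_m$, and the difference equals $R_m(s+1)$. Hence
$$\mathbb E\sum R_m(s)\ge\mathbb E\sum\Phi_m(s)+\Big(\frac12-\frac B{p_0\mu_1}\Big)\mathcal C+\frac{p_0-\mu_{M+1}}{\mu_1}\mathcal S. \tag{6}$$

*Step 2: from plans to the channels actually acquired.* For a sequence $y$ with values in $[0,q_0]$, let $F_y(s)=\sum_{t\ge s}\prod_{u=s}^{t-1}y_u$. For two such sequences, telescoping gives
$$F_y(s)-F_z(s)=\sum_{t\ge s}\Big(\prod_{u=s}^{t-1}z_u\Big)(y_t-z_t)F_y(t+1). \tag{7}$$
Let $\eta_m=F_y$ for $y_t=q_0-\beta_m(t)$, so that $1/\mu_1\le\eta_m\le1/p_0$. By (7),
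$$\eta_m(s)-\Phi_m(s)=\sum_{t\ge s}w_m(s,t)\big(b_c-\beta_m(t)\big)\eta_m(t+1).$$
A term vanishes if $m$ is alone on $c$ in slot $t$. It is at most $w_mB/p_0$ if another source selects $c$. Otherwise $c$ is idle, which forces $s<t\le T$. By (4) and Lemma 1,
$$\mathbb E\sum\Phi_m(s)\ge\mathbb E\sum\eta_m(s)-\frac B{p_0^3}\,\mathcal C-\frac{\mathcal G}{p_0}. \tag{8}$$

*Step 3: from acquired channels to a schedule.* Fix a sample path. In each slot, let every source that acquired a top channel keep it, and assign the idle top channels to the remaining sources. This defines a schedule $\pi$ with
$$b_{\pi_m(t)}\ge\beta_m(t),\qquad \sum_m\big(b_{\pi_m(t)}-\beta_m(t)\big)=\sum_{n\le M}b_nI_n(t).$$
Let $\hat\eta_m=F_z$ for $z_t=1-\mu_{\pi_m(t)}$. By (7),
$$\sum\big(\eta_m(s)-\hat\eta_m(s)\big)\ge\sum_{t\le T}\frac{1-(1-\mu_1)^t}{\mu_1^2}\sum_{n\le M}b_nI_n(t).$$

Run as a fixed schedule, $\pi$ has cost
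$$A_\pi(T)=\sum_m\sum_{s\le t\le T}\prod_{u=s}^{t-1}(1-\mu_{\pi_m(u)})\le\sum\hat\eta_m(s).$$
Now repeat the first $T$ slots of $\pi$ periodically. Products that cross the start of a period add at most $M\sum_kkq^k\le M/p^2$ per period. So $A_\pi(T)\ge TJ^{\rm s}-M/p^2$. Taking expectations,
$$\mathbb E\sum\eta_m(s)\ge TJ^{\rm s}+\mathcal I/\mu_1^2-2M/p^3. \tag{9}$$

*Step 4: the end of the horizon.* Count the pairs $s\le t$ with $s\le T$ and no delivery of $m$ in slots $s,\dots,t-1$. This gives
$$\sum_{s\le T}R_m(s)=\sum_{t\le T}a_m(t)+\big(a_m(T+1)-1\big)R_m(T+1).$$
Since $\mathbb E_{T+1}R_m(T+1)\le1/p$, inequalities (6), (8) and (9) yield
$$A(T)+\frac{A(T+1)-A(T)}p\ge TJ^{\rm s}+\Sigma-\frac{2M}{p^3}.$$
Put $\psi(T)=A(T)-T(J^{\rm s}-\xi)$. As $J^{\rm s}\le M/p$, we get $\psi(T+1)\ge q\psi(T)-3M/p^2$. Since $\psi(0)=0$, induction gives $\psi(T)\ge-3M/p^3$. ∎

### B. Proof of Theorem 2

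Take $p_0=p$, so that $B=\Delta$. Since $\sum_m\sum_{s<t}w_m(s,t)\le Mq/p$, we have $\mathcal G\le(Mq/p)\,\mathcal I$.

The number of idle top channels equals the number of sources that acquire no top channel. Each such source is either not alone, or alone on a spare channel. So $\mathcal I\le\Delta(\mathcal C+\mathcal S)$. It follows that
$$\Sigma\ge\alpha\,\mathcal C+\frac{\mu_M-\mu_{M+1}}{\mu_1}\mathcal S-\max(D,0)\,(\mathcal C+\mathcal S)\ge0 .$$
Apply Lemma 3 with $\xi=0$. ∎

### C. Proof of Theorem 1(a) and (b)

A *cell* is a triple $(s,t,n)$ with $s<t\le T$ and $n\le M$. Its *lag* is $k=t-s$, and its *members* are the sources with $c_m(s,t)=n$. With sums over the members, define
$$\lambda=\sum w_m(s,t),\qquad e=\sum e_m(s,t),\qquad \rho=(\lambda-q_0^k)_+,\qquad \omega=\mathbb P_s(I_n(t)=0).$$
All four are $\mathcal F_s$-measurable. One source contributes at most $q_0^k$ to $\lambda$, so $\rho$ measures demand that must come from several sources. The next lemma shows that such demand causes collisions.

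**Lemma 4 (Cost of Shared Plans).** *Every cell satisfies*
$$\rho\,\omega\le e\qquad\text{and}\qquad\lambda\le e+\omega. \tag{10}$$
*Moreover, for every $\ell>0$,*
$$\Big(1-q_0^2-\frac\ell{p_0}\Big)\ \mathbb E\sum_{\text{cells with }\lambda\le\ell}\rho^2\ \le\ \Big(1+\frac{2\ell}{p_0^2}\Big)\mathcal C. \tag{11}$$

*Proof.* By (4), each member has $w_m\omega\le e_m+q_0^k\,\mathbb P_s(m\text{ is alone on }n\text{ in slot }t)$. These last events are disjoint, and each implies $I_n(t)=0$. Summing gives $\lambda\omega\le e+q_0^k\omega$, and so $\rho\omega\le e$.

Next, $w_m\le e_m+\mathbb P_s(G_m,\tau_m>t)$. By (3), on the last event $m$ is alone on $n$. Summing gives $\lambda\le e+\omega$.

For (11), we may assume that the first factor is positive. Fix $s$ and condition on $\mathcal F_s$. A *conflict* of $m$ is a pair $(m',t)$ with $m'\ne m$ such that $m$ and $m'$ belong to one cell $(s,t,n)$ with $\lambda\le\ell$. It *occurs* if $G_m(s,t)\cap G_{m'}(s,t)$ holds. Let $P_m$ be the probability that some conflict of $m$ occurs.

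Suppose that $(m',t)$ occurs. A later conflict with the same partner needs $L_m,L_{m'}>t$, which has conditional probability at most $q_0^2$. A conflict with another partner at a time $t'\ge t$ has conditional probability at most $\sum_{t'\ge t}q_0^{t'-t}\ell=\ell/p_0$. The events "$(m',t)$ occurs, and no other conflict of $m$ occurs at time $t$ or later" are disjoint. Hence
$$P_m\ge\Big(1-q_0^2-\frac\ell{p_0}\Big)\sum_{(m',t)}w_mw_{m'} .$$

Conversely, suppose that $(m',t)$ occurs and $\tau_m>L_m$. By (3), $m$ is alone on $n$ in slot $t$. So $m'$ has left its plan, and (3) forces $\tau_{m'}<t$. By (5),
$$P_m\le\mathbb P_s(\tau_m\le L_m)+\sum_{(m',t)}(w_me_{m'}+w_{m'}e_m).$$

Sum both bounds over $m$ and $s$. Over the ordered pairs of distinct members of a cell with $\lambda\le\ell$, we have
$$\sum w_mw_{m'}\ge\lambda\rho\ge\rho^2,\qquad \sum(w_me_{m'}+w_{m'}e_m)\le2\ell e .$$
Taking expectations and applying Lemma 1 gives (11). ∎

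*Proof of Theorem 1(a) and (b).* Assume $\delta\le p/2$. Take $p_0=\mu_1-\Gamma$ and put $\gamma=\Gamma-\Delta$. Then $p/2\le p_0\le p$, $B=\Gamma$, and $\gamma\le b_n\le\Gamma$ for every top channel.

Let $\zeta\in(0,1)$ be a small number, to be fixed later. Choose $k_0\ge1$ with $\sum_{k>k_0}(1-p/2)^k\le\zeta$, and set
$$K=\Big\lfloor\Big(1-\frac\epsilon2\Big)\frac{2(1-q^2)\Gamma}{\Delta^2}\Big\rfloor,\qquad h=\Big(1-\frac\epsilon4\Big)\frac{p(1-q^2)}2 .$$
As $\delta\to0$, we have $q_0\to q$ and $\Gamma/\Delta^2\ge1/\delta\to\infty$. So for small $\delta$ we have $K\ge k_0$ and
$$\sum_{k>K}q_0^k\le\zeta p_0\,e^{-(1-\epsilon)H}. \tag{12}$$
Constants in $O(\cdot)$ below depend only on $p$ and $\zeta$.

A cell contributes at most $b_nI_n(t)\lambda$ to the sum that defines $\mathcal G$. Let $\mathcal G_1$ be the expected contribution of the cells with lag greater than $K$. By (12),
$$\mathcal G_1\le\zeta p_0\,Me^{-(1-\epsilon)H}\min\{\mathcal I,T\}. \tag{13}$$

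From now on, all lags are at most $K$. Call a cell *heavy* if $\rho>\zeta/k_0$, and *light* otherwise. Call it *short* if $k\le k_0$, and *long* otherwise. Let $\Lambda_{t,n}$ be the sum of $\rho$ over the long light cells $(s,t,n)$. Call $(t,n)$ *contested* if $\Lambda_{t,n}>\zeta$. There are four kinds of cells.

*Case I: heavy cells.* By (10), $\omega\le k_0e/\zeta$, and so $\lambda\le2k_0e/\zeta$. By Lemma 1, these cells contribute $O(\Gamma)\,\mathcal C$.

*Case II: short light cells at contested pairs.* Let $X$ be the event that $(t,n)$ is contested. It lies in $\mathcal F_s$ for every short cell $(s,t,n)$. So (10) gives, for each such cell,
$$\mathbb E[\mathbf 1_X\lambda]\le\mathbb Ee+\mathbb P(X,\ I_n(t)=0).$$
The bound $\rho\omega\le e$, applied to the long light cells, gives
$$\zeta\,\mathbb P(X,\ I_n(t)=0)\le\mathbb E\big[\Lambda_{t,n}(1-I_n(t))\big]\le\mathbb E\sum e,$$
where the last sum is over the cells with this $t$ and $n$. Each pair $(t,n)$ has at most $k_0$ short cells. By Lemma 1, this case also contributes $O(\Gamma)\,\mathcal C$.

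*Case III: short light cells at uncontested pairs.* Each has $\lambda\le q_0^k+\zeta/k_0$. At a given $(t,n)$, they contribute at most $(q_0/p_0+\zeta)\,b_nI_n(t)$.

*Case IV: long light cells.* Let $d_m(t)$ indicate that $m$ acquires no top channel in slot $t$. Then
$$(b_n-\beta_m(t))_+\le(b_n-\gamma)+\gamma d_m(t).$$
For fixed $m$ and $t$, the weights $w_m$ at long lags sum to at most $\zeta$. Also $\sum_md_m(t)=\sum_{n\le M}I_n(t)$. So the terms $\gamma d_m(t)$ contribute at most $\zeta\mathcal I$ in total.

The remaining contribution at $(t,n)$ is at most $(b_n-\gamma)I_n(t)(\zeta+\Lambda_{t,n})$. If $(t,n)$ is uncontested, this is at most $2\zeta b_nI_n(t)$. If it is contested, apply $xy\le hy^2+x^2/(4h)$ to each of the at most $K$ terms of $\Lambda_{t,n}$. Since $b_n-\gamma\le\Delta b_n/\Gamma\le\Delta$, we have $(b_n-\gamma)^2\le\Delta^2b_n/\Gamma$. Therefore
$$(b_n-\gamma)I_n(t)\Lambda_{t,n}\le h\sum\rho^2+\frac{K\Delta^2}{4h\Gamma}\,b_nI_n(t)\le h\sum\rho^2+\frac{1-\epsilon/4}p\,b_nI_n(t).$$
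Long light cells have $\lambda\le2\zeta$, so (11) applies to them with $\ell=2\zeta$.

Adding the four cases, for small $\zeta$ we obtain
$$\mathcal G-\mathcal G_1\le\Big[\max\Big\{\frac{q_0}{p_0},\frac{1-\epsilon/4}p\Big\}+4\zeta\Big]\mathcal I+\Big[\frac{h\,(1+4\zeta/p_0^2)}{1-q_0^2-2\zeta/p_0}+O(\Gamma)\Big]\mathcal C .$$
Substitute this bound into $\Sigma$, and let first $\delta\to0$ and then $\zeta\to0$. The coefficient of $\mathcal C$ tends to $\epsilon/8$, and that of $\mathcal I$ tends to $\min\{p,\epsilon/4\}/p^2$. Both limits are positive. So we can fix $\zeta$ and then $\delta$, depending only on $p$ and $\epsilon$, such that
$$\Sigma\ge(\zeta\mathcal I-\mathcal G_1)/p_0 .$$
By (13), $\Sigma\ge0$ if $M\le e^{(1-\epsilon)H}$, and $\Sigma\ge-TMe^{-(1-\epsilon)H}$ in general. Lemma 3 gives (a) and (b). ∎

### D. Proof of Theorem 1(c)

Here $o(1)$ refers to $\delta\to0$. Put
$$K=\Big\lceil\Big(1+\frac\epsilon2\Big)\frac{2(1-q^2)\Gamma}{\Delta^2}\Big\rceil,\qquad M_0=\Big\lceil\frac{\Delta\,q^{1-K}}{p(1-q^2)}\Big\rceil,\qquad\lambda=M_0q^{K-1}.$$
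Since $K\ge2(1-q^2)/\Delta$, we have $q^{K-1}=o(\Delta)$. So $\lambda=(1+o(1))\Delta/(p(1-q^2))$. For small $\delta$,
$$M_0+1\le q^{-K}\le e^{(1+\epsilon/2)H}/q\le M .$$

Let $j=\lfloor M/(M_0+1)\rfloor$. The instance has $j$ channels with success probability $\mu_1=p+\Delta$, another $M-j$ with probability $p$, and $j$ spare channels with probability $\mu_1-\Gamma$.

Under a schedule, every expected age is at most $1/p$. The total expected age $S_t$ therefore satisfies $S_{t+1}\ge M+qS_t-j\Delta/p$. Hence
$$J^{\rm s}\ge M/p-j\Delta/p^2. \tag{14}$$

Our policy forms $j$ disjoint blocks of $M_0+1$ sources. In each block, one source stays on its own spare channel. The other $M_0$ run Algorithm 1, with home channels of probability $p$ and an express channel of probability $\mu_1$. Each source outside the blocks stays on its own channel of probability $p$.

Consider the $M_0$ sources of one block. Let $X_t$ be their total expected age. Let $W_t$ be the expected age of the source that acquires the express channel in slot $t$, counted as zero if there is none. Let $W'_t$ be the expected total age of the sources that select that channel and do not acquire it. Then
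$$X_{t+1}=M_0+qX_t-\Delta W_t+pW'_t. \tag{15}$$

We ignore visits to the express channel that begin in slot $K$. Their lengths have geometric tails, so they do not affect limits as $t\to\infty$. For $K<u\le t$, define
$$E_m(u,t)=\{U_{m,u-K}\le\mu_1;\ \ U_{m,v}>p\text{ for }u-K<v<u;\ \ U_{m,v}>\mu_1\text{ for }u\le v<t\}.$$
If $m$ begins a visit in slot $u$ and is still visiting in slot $t$, then $E_m(u,t)$ holds and $a_m(t)=K+t-u$. These events are independent across sources. With $q_1=1-\mu_1$,
$$\sum_m\mathbb P(E_m(u,t))=\mu_1\lambda\,q_1^{t-u}.$$

*Losses.* A visitor with $i$ rivals fails to acquire the channel with probability at most $i/2$. Only the source that acquires the channel stays, so of any two visitors, at least one has just arrived. Summing over ordered pairs of visitors,
$$\limsup_tW'_t\le\frac{(\mu_1\lambda)^2}2\Big[K+\sum_{i\ge1}q_1^i(2K+i)\Big]=(1+o(1))\frac{K\lambda^2(1-q^2)}2 .$$

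*Wins.* For each slot $v$, the events $E_m(u,v)$, over all $m$ and $u$, have total probability at most $\lambda$. So each source delivers in each slot with probability at least $p(1-\lambda)$.

Source $m$ begins a visit in slot $t-i$ and is alone on the express channel through slot $t$ if three things happen:

- it delivers in slot $t-i-K$;
- its later variables $U_{m,v}$ satisfy the conditions in $E_m(t-i,t)$;
- no event $E_{m'}(u,v)$ with $m'\ne m$ and $t-i\le v\le t$ occurs.

The first two imply $E_m(t-i,t)$, which is independent of the third. So all three hold with probability at least $q^{K-1}q_1^i\,[p(1-\lambda)-(i+1)\lambda]$. Summing over $m$ and $i$,
$$\liminf_tW_t\ge K\lambda\sum_{i\ge0}q_1^i\big[p(1-\lambda)-(i+1)\lambda\big]=(1-o(1))K\lambda .$$

By (15), the long-run cost of a block, minus its share $(M_0+1)/p-\Delta/p^2$ of (14), is at most
$$\frac1{\mu_1-\Gamma}-\frac1p+\frac\Delta{p^2}-(1-o(1))\frac{K\Delta^2}{2p^2(1-q^2)}\le-\Big(\frac\epsilon2-o(1)\Big)\frac\Gamma{p^2}.$$
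Hence, for small $\delta$,
$$J^{\rm s}-J^*\ge\frac{j\epsilon\Gamma}4\ge\frac{\epsilon q\Gamma}8\,Me^{-(1+\epsilon/2)H}.$$
Since $H\ge2(1-q^2)\log(1/q)/\Gamma$, this is at least $Me^{-(1+\epsilon)H}$ for small $\delta$. ∎

### E. Proof of Theorem 3

Under a schedule, $z_m(t)=\mathbb E\,a_m(t)$ lies in $[1,1/p]$ and satisfies $z_m(t+1)=1+q_{\pi_m(t)}z_m(t)$. Also $1+q_nx_n=x_{\bar n}$. So under the mirror schedule, $z_m(t)-x_{\pi_m(t)}$ decays geometrically, and $J=\sum_nx_n$.

Let $Y$ be the continuous piecewise linear function with nodes $Y(x_n)=x_{\bar n}$ and slope $-1$ outside $[x_M,x_1]$. Applying (2) to $n$ and to $M-n$ shows that all slopes of $Y$ lie in $(-1/q,-q)$. Let $V$ be an antiderivative of $Y$, and put
$$f_n(x)=x+V(1+q_nx)-V(x).$$
Then $f_n'(x_n)=1+q_nx_n-x_{\bar n}=0$. The slopes of $f'_n$ are $q_n^2Y'(1+q_nx)-Y'(x)$. They take finitely many values, all positive because $q_n\le q$. So there is $c>0$ with $f_n(x)\ge f_n(x_n)+c(x-x_n)^2$ for all $n$ and $x$.

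We have $\sum_nf_n(x_n)=\sum_nx_n$. When we sum $f_{\pi_m(t)}(z_m(t))$ over $m$ and $t$, the terms in $V$ telescope. Every schedule therefore satisfies
$$A_\pi(T)\ge T\sum_nx_n+c\sum_m\sum_{t\le T}\big(z_m(t)-x_{\pi_m(t)}\big)^2-O(1). \tag{16}$$
Thus $J^{\rm s}=\sum_nx_n$.

Suppose that $\pi_m(t)=n$ and $\pi_m(t+1)=n'\ne\bar n$. Then
$$\big(z_m(t+1)-x_{n'}\big)-q_n\big(z_m(t)-x_n\big)=x_{\bar n}-x_{n'}\ne0 .$$
So the two corresponding squares in (16) sum to at least a positive constant. When $M\ge3$, a round-robin source never returns to a channel after two slots. At least one of any two consecutive moves is then of this kind, and (16) gives $J>J^{\rm s}$.

Finally, let the top channels be equally spaced. Put $r=q-\Delta/2$ and $q_n=r+y_n$, so that $y_{\bar n}=-y_n$ and $|y_n|\le\Delta/2$. Then $x_n=x(y_n)$, where
$$x(y)=\frac{1+r-y}{1-r^2+y^2},\qquad -x'(y)=\frac{(1-r^2-y^2)+2y(1+r)}{(1-r^2+y^2)^2}.$$
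For $|y|\le\Delta/2$, we have $1-r^2-y^2\ge(1+r)(1-r-|y|)\ge(1+r)p$. The second term in the numerator is therefore at most $\Delta/p\le p/2$ times the first, in absolute value. Hence $x'(y)<0$ and
$$\frac{x'(y)}{x'(-y)}\ge\frac{1-p/2}{1+p/2}>q .$$
Integrating over $[y_n,y_{n+1}]$ gives (2). ∎

### F. Proof of Theorem 4

A source with a certified list records nothing, so it keeps that list until the epoch ends. Let $\sigma_j$ be the first slot of epoch $j$ in which every source has certified the list $1,\dots,M$. Set $\sigma_j=2^{j+1}$ if there is no such slot. This is a stopping time. Put $\ell_j=\sigma_j-2^j$ and $j_T=\lfloor\log_2T\rfloor$.

The outcomes recorded by one source on one channel are i.i.d. Let $\mathcal E_j$ be the event that every interval used in epoch $j$ contains the true mean. Hoeffding's inequality and a union bound over sample sizes give
$$\mathbb P(\mathcal E_j^c)\le2MN\,2^{j+1}e^{-2(j+1)}.$$
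Since $e^2>4$, the sum $\sum_j2^j\,\mathbb P(\mathcal E_j^c)$ is finite.

Let $g=\min_{n\le M}(\mu_n-\mu_{n+1})$. On $\mathcal E_j$, every certified list is correct. Moreover, a source lacks such a list only if its smallest count is at most $16(j+1)/g^2$. Each exploring slot raises a smallest count with probability at least $1/M$. Therefore
$$\sum_{j\le j_T}\mathbb E\,\ell_j\le M^2N\Big(\frac{16(j_T+1)}{g^2}+1\Big)+\sum_j2^j\,\mathbb P(\mathcal E_j^c)=O(\log T).$$

In each slot, each source delivers with conditional probability at least $\nu=\mu_N/M$. So $\mathbb E_t\,a_m(t+1)\le1+(1-\nu)a_m(t)$, and $\mathbb E\,a_m(t)\le1/\nu$. Optional stopping gives
$$\nu\,\mathbb E\sum_{2^j\le t<\sigma_j}a_m(t)+\mathbb E\,a_m(\sigma_j)\le\frac1\nu+\mathbb E\,\ell_j .$$

From $\sigma_j$ to the end of the epoch, the sources follow the mirror schedule $\pi$. During that time, the expected age of $m$ given $\mathcal F_{\sigma_j}$ is at most $x_{\pi_m(t)}+q^{t-\sigma_j}a_m(\sigma_j)$. So any initial part of epoch $j$ costs at most $\sum_nx_n$ per slot, plus $O(1+\mathbb E\,\ell_j)$ in total.

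Summing over $j\le j_T$ proves the first claim. The regret bound follows from (1) and Theorem 3. ∎

## VII. Conclusion

When the best channels have comparable quality, decentralized sources gain nothing in the long run from knowing their ages. This holds up to a sharp threshold on the number of sources, and beyond it the gain per source is exponentially small. For equally spaced channels below the threshold, the oracle is the mirror schedule, and it can be learned with logarithmic regret. We have not determined the best schedule when (2) fails, or the optimal decentralized policy when the top channels differ widely.
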